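# A KERNEL ALM WITH COMMUNICATION-FREE LOCAL SOLVES: $O(1/K)$ KKT RESIDUALS BEYOND EUCLIDEAN GEOMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decentralized multiplier methods use quadratic proximal terms, so their guarantees are Euclidean. After $K$ exchanges, the recent CFI-spALM has a best-iterate KKT residual of $O(K^{-1/2})$, and Halpern acceleration gives $O(K^{-1})$. We show that in any other norm, span methods built on a fixed quadratic lose a factor $\Delta$, the Banach–Mazur distance to Euclidean space. For $\ell_1$ and $\ell_\infty$ this factor is $\sqrt d$. We then replace the quadratic by a convex kernel that couples each model vector with its multiplier. For convex composite objectives with agent-specific nonsmooth terms, the resulting method returns a point with KKT residual $O(\beta/K)$, where $\beta\le\Delta$ is the UMD constant of the norm. The bound is dimension-free for $\ell_p$ with $1<p<\infty$, and it is $O(\log d/K)$ for $\ell_1$ and $\ell_\infty$. Local solves are inexact, need no communication, and stop by a local test. Under an error bound, restarts give linear convergence with the same dependence on the norm.

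## 1 INTRODUCTION

In decentralized optimization, agents on a network minimize a sum of private objectives by exchanging vectors with their neighbors. We study

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n\varphi_i(x),\qquad \varphi_i=f_i+g_i,\tag{1}$$

with smooth convex $f_i$ and proper closed convex $g_i$. The cost we count is the number of exchanges.

Anonymous (2027) introduced CFI-spALM for (1). Its quadratic semi-proximal term lets every agent solve its subproblem alone. Its main theorems bound the best KKT residual among $K$ iterates by $O(K^{-1/2})$. Halpern acceleration improves this order to $O(K^{-1})$, even with inexact solves (Sun et al., 2025; Yang et al., 2026).

Both results are Euclidean, while many problems are well scaled in another norm. In sparse regression, for example, the solution is small in $\ell_1$ and the multipliers are small in $\ell_\infty$. Converting a Euclidean bound to these norms costs a factor $\sqrt d$. Separate mirror maps do not avoid this cost, since a multiplier method works in a space and its dual at once. We therefore ask: *Can local solves deliver an $O(1/K)$ KKT residual in non-Euclidean norms without a polynomial loss in the dimension?*

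We show that they can, with a kernel augmented Lagrangian method that we call kALM. Our contributions are as follows:

- For every norm, kALM attains KKT residual and objective error $O(\beta/K)$ at the point it returns (Theorem 1 and Corollary 1). It needs no bounded domain, Lipschitz constant for $g_i$, or estimate of the distance to a solution.
- We give explicit kernels for all $\ell_p$ norms (Lemma 1). Under an error bound with modulus $\kappa$, restarted kALM needs $O(\beta(1+\kappa)\log(1/\epsilon))$ rounds (Theorem 2).
- Every span method built on a fixed quadratic, accelerated or not, has worst-case residual $\Omega(\Delta/K)$ for $K\le d-4$. For fixed $1<p<\infty$, our rate is optimal among methods that commute with coordinate sign changes (Theorem 3).

**Table 1.** Order of the rounds sufficient for a residual of $\epsilon$ times the initial distance. The two middle columns convert Euclidean bounds using the best Euclidean structure. Here $p^*=\max\{p,p/(p-1)\}$.

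| Norm | CFI-spALM | Halpern acceleration | kALM |
|---|---|---|---|
| arbitrary | $\Delta^2/\epsilon^2$ | $\Delta/\epsilon$ | $\beta/\epsilon$ |
| $\ell_p$, $1<p<\infty$ | $d^{\lvert 1-2/p\rvert}/\epsilon^2$ | $d^{\lvert 1/2-1/p\rvert}/\epsilon$ | $p^*/\epsilon$ |
| $\ell_1$, $\ell_\infty$ | $d/\epsilon^2$ | $\sqrt d/\epsilon$ | $(\log d)/\epsilon$ |
| nuclear or spectral, $k\times k$ | $k/\epsilon^2$ | $\sqrt k/\epsilon$ | $(\log k)/\epsilon$ |

## 2 RELATED WORK

**Quadratic multiplier methods.** IDEAL (Arjevani et al., 2020) and D-ripALM (Zhu et al., 2026) communicate inside their subproblem solvers, which CFI-spALM avoids. Nonergodic $O(1/K)$ KKT bounds are known for accelerated preconditioned splitting (Sun et al., 2025; Liu et al., 2026; Yang et al., 2026). Nguyen-Trung et al. (2026) obtain $O(1/K)$ and asymptotic $o(1/K)$ residuals over networks. These results use inner-product norms. Lan et al. (2020) allow a Bregman primal step, but their bound retains the Euclidean norm of the multiplier.

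**Coupled regularizers.** The closest algorithmic idea is area convexity (Sherman, 2017; Jambulapati & Tian, 2023). It uses a joint primal–dual regularizer to reach an $O(\log d/K)$ duality gap for box-simplex and related games. We treat arbitrary norms and private convex terms, split each step across agents, and bound the KKT residual.

**Tools from earlier work.** The link between martingale inequalities and convex functions is due to Burkholder (1981). Kalton et al. (2008) characterized quadratic forms that are differences of convex functions by the UMD property, and Lemma 1(i) is a quantitative form of their result. Our $\ell_p$ kernel is modeled on the Bellman function of Nazarov & Treil (1996). Foster et al. (2017) used Burkholder functions in online learning.

The arc formulation follows Spingarn (1983) and Sherson et al. (2019). The stages adapt recursive regularization (Allen-Zhu, 2018; Lan et al., 2023). The stopping test is in the spirit of Solodov & Svaiter (2000), and the last step uses the argument of Brøndsted & Rockafellar (1965).

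## 3 PROBLEM SETUP AND PRELIMINARIES

### 3.1 Consensus formulation on arcs

**Assumption 1.** *The graph is connected, undirected, and has $n\ge2$ nodes. Its edges have weights $w_{ij}=w_{ji}>0$ with $\sum_{j\in\mathcal N_i}w_{ij}\le1$.*

Metropolis weights satisfy this assumption. Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. For a pair $z=(x,v)$, write

$$\|z\|^2=\|x\|^2+\|v\|_*^2,\qquad \pi(z)=\langle v,x\rangle.$$

Agent $i$ holds a pair $(x_{ij},v_{ij})$ for each neighbor $j$. These pairs form the block $Z_i$ of an array $Z=(X,V)$. Pairings, squared norms and other functions of pairs are extended to blocks and arrays by summing with weights $w_{ij}$. Subgradients and conjugates refer to this weighted pairing.

Set $\Phi_i(X_i)=\varphi_i(x_i)$ if all $x_{ij}$ equal one vector $x_i$, and $\Phi_i(X_i)=+\infty$ otherwise. Let $\Phi=\sum_i\Phi_i$. Then $Z\in\operatorname{gph}\partial\Phi$ means that $x_{ij}=x_i$ and $\sum_jw_{ij}v_{ij}\in\partial\varphi_i(x_i)$ for all $i$.

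Let $\Pi$ swap the entries $ij$ and $ji$, and let $P_\pm=(I\pm\Pi)/2$. These are self-adjoint projections of norm at most one. Define

$$\mathcal RZ=(P_-X,P_+V),\qquad \operatorname{res}(Z)=\|\mathcal RZ\|,\qquad \mathcal K=\{Z\in\operatorname{gph}\partial\Phi:\operatorname{res}(Z)=0\}.$$

**Assumption 2.** *Each $f_i$ is convex with Lipschitz gradient, each $g_i$ is proper, closed and convex, and $\mathcal K\ne\emptyset$.*

These are the conditions on the objective in Anonymous (2027), and $\operatorname{res}$ controls the residual used there. To see this, take $Z\in\operatorname{gph}\partial\Phi$ and put $\omega_i=-\sum_jw_{ij}(P_-V)_{ij}$. Then $\sum_i\omega_i=0$, and $\partial\varphi_i(x_i)+\omega_i$ contains $\sum_jw_{ij}(P_+V)_{ij}$. By Cauchy–Schwarz,

$$\sum_i\operatorname{dist}_*\big(0,\partial\varphi_i(x_i)+\omega_i\big)^2+\sum_{\text{edges }\{i,j\}}w_{ij}\|x_i-x_j\|^2\le2\operatorname{res}(Z)^2.\tag{2}$$

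In the Euclidean norm, the left side is exactly the squared KKT residual of CFI-spALM. Conversely, write a KKT multiplier of that paper as $y^\star=\mathcal Au$, where $\mathcal A^{\mathsf T}\mathcal A$ is the weighted Laplacian. Then $v^\star_{ij}=u_j-u_i$ gives a point of $\mathcal K$ with $\|V^\star\|_2^2=2\|y^\star\|_2^2$.

### 3.2 Two constants of a norm

For $M\succ0$, let $|x|_M^2=\langle Mx,x\rangle$. The *Banach–Mazur distance* to Euclidean space is

$$\Delta=\min_{M\succ0}\Delta_M,\qquad \Delta_M=\max_{\|x\|=1}|x|_M\cdot\max_{\|y\|_*=1}|y|_{M^{-1}}.$$

For $\ell_p$ it equals $d^{|1/2-1/p|}$.

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs. A *dyadic martingale* has a constant initial term $d_0$ and differences $d_k=\varepsilon_ka_k(\varepsilon_1,\dots,\varepsilon_{k-1})$. The *UMD (unconditional martingale difference) constant* is the least $\beta$ such that

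$$\mathbb E\Big\|\sum_{k=0}^N\theta_kd_k\Big\|^2\le\beta^2\,\mathbb E\Big\|\sum_{k=0}^Nd_k\Big\|^2\tag{3}$$

for all dyadic martingales and all signs $\theta_k=\theta_k(\varepsilon_1,\dots,\varepsilon_{k-1})$. Martingale differences are orthogonal in every inner product, so $1\le\beta\le\Delta$.

Schatten-$p$ norms have $\beta=O(p^*)$ (Randrianantoanina, 2002; Hytönen et al., 2016, Chapter 4). Taking $p^*$ of order $\log k$ gives $\beta=O(\log k)$ for the nuclear and spectral norms. Only the last row of Table 1 uses this fact.

## 4 THE PROPOSED kALM METHOD

### 4.1 Kernels and separable subproblems

Euclidean splitting methods rest on the identity $\frac14|x+y|^2-\frac14|x-y|^2=\langle y,x\rangle$. We keep this identity and allow the function in it to be nonquadratic.

**Definition 1.** A *$\Theta$-kernel* is a convex function $\psi:\mathbb R^d\times\mathbb R^d\to\mathbb R$ such that, for some $c>0$,

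$$\psi(x,y)-\psi(x,-y)=\langle y,x\rangle,\qquad c\|z\|^2\le\psi(z)\le\Theta\|z\|^2.\tag{4}$$

**Lemma 1 (Kernels).**

*(i) Every norm has a $\beta$-kernel, and every $\Theta$-kernel satisfies $\Theta\ge\beta/4$.*

*(ii) For $\ell_p$ with $2\le p<\infty$, let $q=p/(p-1)$ and*

$$H(x,y)=\inf_{b,t}\Big\{\sum_{j=1}^d\Big[(b_j/t)^{2-q}x_j^2+(t/b_j)^{2-q}y_j^2\Big]+7(p-1)\|(b,t)\|_q^2\Big\},\tag{5}$$

*where $b_j,t>0$ satisfy $|x_j|\le b_j^{q-1}t^{2-q}$, $|y_j|\le b_j$ and $\|b\|_q\le t$. Then $(H+\pi)/2$ is a $28p$-kernel. The same formula yields a $28p^*$-kernel for $1<p<2$, and a $207\max\{2,\ln d\}$-kernel for $\ell_1$ and $\ell_\infty$.*

Messages are pairs $(\xi,\lambda)$. We measure them by the conjugate of the kernel,

$$U(\xi,\lambda)=\sup_{x,y}\{\langle\lambda,x\rangle+\langle y,\xi\rangle-\psi(x,y)\}.$$

By (4), $U$ is finite and continuous, $U(0)=0$, and $U\ge\|\cdot\|^2/(4\Theta)$.

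Let $h=\frac12\|\cdot\|^2$ and $h^*=\frac12\|\cdot\|_*^2$. In each round, agent $i$ has a center $C_i=(X^c,V^c)$, incoming messages $S_i=(\Xi,\Lambda)$, and a parameter $\tau$. Its subproblem is to find blocks $X,V,\widetilde X,\widetilde V,Y$ with

$$\begin{aligned}&V^c+V\in\partial\Phi_i(X^c+X),&&\widetilde V-V\in\tau\,\partial h(X),\\&(\Lambda-\widetilde V,\ \widetilde X-\Xi)\in\partial\psi(\widetilde X,Y),&&\widetilde X-X\in\tau\,\partial h^*(\widetilde V).\end{aligned}\tag{6}$$

This system involves only data held by agent $i$. We call $D_i=(X,V)$ the *displacement* and $E_i=(\widetilde X-X,\widetilde V-V)$ the *defect*.

**Remark 1.** In the limiting case $\psi=\frac14|x+y|^2$, $\tau=0$ and $C_i=0$, system (6) gives $X=\operatorname{prox}_{\Phi_i}(\Xi+\Lambda)$. This is a nodewise augmented Lagrangian subproblem of the type solved by CFI-spALM.

### 4.2 Local stopping criteria

The agent need not solve (6) exactly. Let $\sigma(\xi,\lambda)=(-\xi,\lambda)$. Given a tolerance $\delta_i\ge0$, the agent accepts any $(D_i,E_i)$ such that $C_i+D_i\in\operatorname{gph}\partial\Phi_i$ and the outgoing messages $S_i^+=\sigma(S_i-D_i-E_i)$ satisfy

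$$U(S_i^+)+\pi(D_i)+\frac9{20}\Big(\tau\|D_i\|^2+\frac1\tau\|E_i\|^2\Big)\le U(S_i)+\delta_i.\tag{7}$$

In its last local solve, it accepts any $D_i$ such that $C_i+D_i\in\operatorname{gph}\partial\Phi_i$ and

$$\pi(D_i)+\tfrac14\|D_i\|^2\le\delta_i.\tag{8}$$

**Algorithm 1 (kALM).**

*Input:* $Z^0$ with $\operatorname{res}(Z^0)=0$, such as $x^0_{ij}=x^0$ and $V^0=0$; a $\Theta$-kernel with integer $\Theta$; an integer $m\ge0$; numbers $\eta_i\ge0$.

Set $C=Z^0$, $\tau_s=2^{s-m}/10$, $T_s=20\Theta/\tau_s$ and $\delta_{i,s}=4^{-s}\tau_0\eta_i^2/18$.

1. For each stage $s=0,\dots,m$:
   - Set $S=0$.
   - For $t=1,\dots,T_s$, each agent finds $(D_i^t,E_i^t)$ passing (7) with $\tau_s$ and $\delta_{i,s}$. It sends entry $ij$ of $S^+$ to neighbor $j$, so that $S\leftarrow\Pi S^+$.
   - Set $C\leftarrow C+T_s^{-1}\sum_tD^t$.
2. Each agent finds $D_i$ passing (8) with $\delta_{i,m+1}$.
3. Return $\widehat Z=C+D$, and exchange it once to form $\mathcal R\widehat Z$ and the multipliers $\omega_i$.

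Each round sends two $d$-vectors to each neighbor. No global aggregation is used.

**Lemma 2 (Solvability and finite termination).** *Let $0<\tau\le1/10$. System (6) has a solution, and every solution passes (7) with $\delta_i=0$. Test (8) can also be passed with $\delta_i=0$. If $\delta_i>0$, the solver of Appendix A passes either test after finitely many evaluations of $\nabla f_i$ and of the proximal map of $g_i$.*

## 5 SUBLINEAR CONVERGENCE UNDER CONVEXITY

Let $R=\operatorname{dist}(Z^0,\mathcal K)$, $\eta^2=\sum_i\eta_i^2$ and $R_\eta=(R^2+\eta^2)^{1/2}$. Let $\Phi^\star$ be the optimal value of (1).

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 uses $K\le400\,\Theta\,2^m$ rounds. Its output $\widehat Z=(\widehat X,\widehat V)$ lies in $\operatorname{gph}\partial\Phi$ and has the following properties.*

*(i) The KKT residual satisfies*

$$\operatorname{res}(\widehat Z)\le1.4\cdot2^{-m}R_\eta\le\frac{560\,\Theta R_\eta}{K}.$$

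*(ii) $\|\widehat Z-Z^0\|\le4.5R_\eta$.*

*(iii) If $V^0=0$, then $|\Phi(\widehat X)-\Phi^\star|\le6R_\eta\operatorname{res}(\widehat Z)$.*

Inserting the kernels of Lemma 1 gives the communication bounds.

**Corollary 1.** *For every norm and $0<\epsilon\le1$, kALM reaches $\operatorname{res}(\widehat Z)\le\epsilon R_\eta$ in $O(\beta/\epsilon)$ rounds. With the explicit kernels, it needs $O(p^*/\epsilon)$ rounds for $\ell_p$ and $O(\log(2d)/\epsilon)$ rounds for $\ell_1$ and $\ell_\infty$. The hidden constants are absolute.*

The gain also appears in the objective error, whose definition involves no norm. A penalty parameter $\rho$ corresponds to the norm $\sqrt\rho\,\|\cdot\|$, which has the same $\beta$. With $V^0=0$, $\eta=0$ and the best $\rho$, part (iii) becomes

$$O\big(\beta\,\|X^\star-X^0\|\,\|V^\star\|_*/K\big).$$

Suppose the network is fixed, $x^\star-x^0$ has $k$ nonzero entries of order one, and the multipliers are dense with entries of order one. The Euclidean bound is then of order $\sqrt{kd}/K$, while the $\ell_1$ bound is of order $k\log d/K$.

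## 6 LINEAR CONVERGENCE UNDER ERROR BOUNDS

**Assumption 3.** *There is $\kappa$ such that $\operatorname{dist}(Z,\mathcal K)\le\kappa\operatorname{res}(Z)$ for all $Z\in\operatorname{gph}\partial\Phi$ with $\|Z-Z^0\|\le10R_\eta$.*

Let $m$ be the least integer with $2^m\ge4(1+\kappa)$. For $k=0,1,\dots$, run Algorithm 1 from $Z^k$ with parameters $4^{-k}\eta_i$. Call its output $\widehat Z^k$, and set $Z^{k+1}=\widehat Z^k-\mathcal R\widehat Z^k$.

**Theorem 2.** *Under Assumptions 1–3, each run uses at most $3200\,\Theta(1+\kappa)$ rounds, and there is $\bar Z\in\mathcal K$ with*

$$\|\widehat Z^k-\bar Z\|\le6\cdot2^{-k}R_\eta,\qquad\operatorname{res}(\widehat Z^k)\le2^{-k}R_\eta.$$

The contraction factors proved for CFI-spALM correspond to order $\kappa^2$ rounds per halving, with a Euclidean $\kappa$. Theorem 2 is linear in $\kappa$ and holds in every norm. Unlike CFI-spALM, it needs an upper estimate of $\kappa$.

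## 7 LOWER BOUNDS

Consider two agents with $w_{12}=1/2$, started at zero. We allow any number of vectors per message and define two classes of methods.

- A *quadratic span method* fixes $M\succ0$. Agent $i$ keeps a subspace, initially $\{0\}$. For any $x$ in it and any $c>0$, the agent may add $M^{-1}\nabla f_i(x)$, or the minimizer of $g_i+c|\cdot-x|_M^2$ or of $\varphi_i+c|\cdot-x|_M^2$. An exchange replaces both subspaces by their sum. The output $x_i$ lies in the agent's subspace.
- A *sign-equivariant method* is deterministic. Each agent's messages and output are arbitrary functions of its objective and the vectors it has received, provided these functions commute with coordinate sign changes.

The first class contains CFI-spALM with its proposed scalar blocks $M_i$, together with its Halpern, momentum and restarted variants. The second contains kALM with the kernels of Lemma 1(ii) and the solver of Appendix A.

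**Theorem 3.** *Let $K\le d-4$. In each case below there is an instance satisfying Assumption 2, with $R\le1$, on which the bound holds for every $Z\in\operatorname{gph}\partial\Phi$ whose primal part is output after $K$ exchanges.*

*(i) For every norm and every quadratic span method, $\operatorname{res}(Z)\ge\dfrac{\Delta}{8(K+3)}$.*

*(ii) For every $\ell_p$ norm and every sign-equivariant method, $\operatorname{res}(Z)\ge\dfrac1{2(K+3)}$.*

Thus, for fixed accuracy in $\ell_1$ or $\ell_\infty$, quadratic span methods need $\Omega(\sqrt d)$ rounds, whereas kALM needs $O(\log d)$.

## 8 CONCLUSION

A nonquadratic kernel reduces the communication needed for a small KKT residual from $O(\Delta/\epsilon)$ to $O(\beta/\epsilon)$ rounds. In the Euclidean norm this matches the order of Halpern acceleration, with a larger constant. In every other $\ell_p$ norm it removes a power of the dimension.

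The result concerns communication only. The local problems are harder than a proximal step, and we prove finite termination without bounding their cost. For a general norm, the kernel of Lemma 1(i) may be expensive to evaluate. We also leave open whether the factor $\beta$ is necessary for arbitrary protocols.

# APPENDIX

## A ALGORITHM FOR THE LOCAL SOLVES

Let $\psi_0(x,y)=\frac12\psi(x,y)+\frac12\psi(x,-y)$. This function is convex, and $\psi=\psi_0+\pi/2$. For $u=(X,\widetilde V,\widetilde X,Y)$, define

$$\begin{aligned}\Gamma(u)&=\Phi_i(X^c+X)-\langle V^c,X\rangle+\tau h(X)+\tau h^*(\widetilde V)+\psi_0(\widetilde X,Y)-\langle\Lambda,\widetilde X\rangle+\langle Y,\Xi\rangle,\\ \mathcal Lu&=\big(-\widetilde V,\ X-\widetilde X,\ \widetilde V+Y/2,\ -\widetilde X/2\big).\end{aligned}$$

Then $\langle\mathcal Lu,u\rangle=0$, and eliminating $V$ turns (6) into

$$0\in\partial\Gamma(u)+\mathcal Lu.\tag{9}$$

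Write $\Phi_i(X^c+X)=F(u)+G(u)$. Here $F$ is $f_i$ at the weighted mean of the entries of $X^c+X$. The function $G$ is $g_i$ together with the constraint that these entries agree. In the weighted Euclidean inner product, the proximal map of $G$ reduces to that of $g_i$.

Let $B$ collect the remaining terms of (9). It is maximal monotone and does not involve $f_i$ or $g_i$. Its resolvent is computed locally. Let $L>0$ be a Lipschitz constant of $\nabla F$. Starting from $\zeta^0=0$, with $0<\gamma<2/L$, iterate

$$u^k=\operatorname{prox}_{\gamma G}(\zeta^k),\qquad\zeta^{k+1}=\zeta^k-u^k+(I+\gamma B)^{-1}\big(2u^k-\zeta^k-\gamma\nabla F(u^k)\big).\tag{10}$$

Define $V^k$ by letting $V^c+V^k$ be the $X$-component of $(\zeta^k-u^k)/\gamma+\nabla F(u^k)$. Then $V^c+V^k\in\partial\Phi_i(X^c+X^k)$ holds exactly, and the agent checks (7) at $(u^k,V^k)$.

For test (8), the same iteration is applied to

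$$0\in\partial\Phi_i(X^c+X)-V^c+\partial h(X).\tag{11}$$

## B PROOFS OF THE THEORETICAL RESULTS

### B.1 Kernels

*Proof of Lemma 1.*

**Step 1: A kernel from the UMD inequality.** Let $z_k=(x_k,y_k)$, $0\le k\le N$, be a dyadic martingale with differences $dz_k$, where $dz_0=z_0$. The sign $\theta_k$ of $\pi(dz_k)$ does not depend on $\varepsilon_k$. Orthogonality of differences and (3) give

$$\mathbb E\sum_{k=0}^N|\pi(dz_k)|=\mathbb E\Big\langle y_N,\sum_{k=0}^N\theta_k\,dx_k\Big\rangle\le\frac\beta2\,\mathbb E\|z_N\|^2.$$

Define

$$H_0(z)=\inf\ \mathbb E\Big[\frac\beta2\|z_N\|^2-\sum_{k=1}^N|\pi(dz_k)|\Big],$$

where the infimum is over finite dyadic martingales starting at $z$. Then $|\pi(z)|\le H_0(z)\le\frac\beta2\|z\|^2$ and $H_0(x,-y)=H_0(x,y)$. Joining martingales that start at $z+u$ and $z-u$ by one initial step gives

$$H_0(z)\le\tfrac12H_0(z+u)+\tfrac12H_0(z-u)-|\pi(u)|.$$

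Also $\frac12\pi(z+u)+\frac12\pi(z-u)=\pi(z)+\pi(u)$. Hence $H_0+\pi$ is midpoint convex. It is locally bounded, and therefore convex. The function $\psi=\frac12(H_0+\pi)+\frac12\|\cdot\|^2$ satisfies (4) with $c=\frac12$ and upper constant $\frac{\beta+1}4+\frac12\le\beta$.

**Step 2: The converse.** Given a $\Theta$-kernel, put $H_1(x,y)=\psi(x,y)+\psi(x,-y)$. Both functions $H_1\pm\pi=2\psi(x,\pm y)$ are convex and nonnegative. Hence $H_1\ge|\pi|$, and $H_1$ satisfies the midpoint inequality of Step 1. By induction on $N$,

$$\mathbb E\sum_{k=0}^N|\pi(dz_k)|\le\mathbb EH_1(z_N)\le2\Theta\,\mathbb E\|z_N\|^2.$$

Given a martingale $(x_k)$ with $\mathbb E\|x_N\|^2=1$ and signs $\theta_k$, choose $y_N$ with $\mathbb E\|y_N\|_*^2=1$ that norms $\sum_k\theta_kdx_k$ in $L^2$. Let $y_k$ be its conditional expectations. The last display bounds this $L^2$ norm by $4\Theta$, so $\beta\le4\Theta$.

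**Step 3: Convexity of (5).** Let $J(x,y,b,t)$ be the expression in braces. Its constraint set is jointly convex, because $b_j^{q-1}t^{2-q}$ is a weighted geometric mean. Put $\ell_j=(2-q)\ln(b_j/t)$ and $\mu_j=b_j^qt^{2-q}$. The constraints imply

$$e^{\ell_j}x_j^2\le\mu_j,\qquad e^{-\ell_j}y_j^2\le\mu_j,\qquad\sum_j\mu_j\le t^2.$$

Differentiate along a segment in the constraint set, and let $A_j=(b_j'/b_j)^2+(t'/t)^2$. Then $(\ell_j')^2\le2A_j$ and $|\ell_j''|\le A_j$. Therefore

$$(e^{\ell_j}x_j^2)''=e^{\ell_j}\Big[(x_j')^2+(x_j'+2x_j\ell_j')^2+x_j^2\big(\ell_j''-3(\ell_j')^2\big)\Big]\ge e^{\ell_j}(x_j')^2-7\mu_jA_j.$$

In the same way, $(e^{-\ell_j}y_j^2)''\ge e^{-\ell_j}(y_j')^2-7\mu_jA_j$.

For a positive vector $u$ and $1<q\le2$, direct differentiation gives

$$(\|u\|_q^2)''\ge2(q-1)\|u\|_q^{2-q}\sum_ju_j^{q-2}(u_j')^2.$$

Apply this to $u=(b,t)$, using $\|u\|_q\ge t$ and $(p-1)(q-1)=1$:

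$$7(p-1)\big(\|(b,t)\|_q^2\big)''\ge14\Big[\sum_j\mu_j(b_j'/b_j)^2+(t')^2\Big]\ge14\sum_j\mu_jA_j.$$

Adding these bounds gives $J''\ge2\sum_j|x_j'y_j'|\ge|\pi''|$. Thus $J+\pi$ is jointly convex, and its partial infimum $H+\pi$ is convex. Since $H$ is even in $y$, the function $(H+\pi)/2$ satisfies the identity in (4).

**Step 4: Growth of (5).** Feasibility forces $t\ge\max\{\|x\|_p,\|y\|_q\}$, so $H(z)\ge\frac72\|z\|^2$.

Conversely, let $t>\|x\|_p+\|y\|_q$. We can choose $b>0$ with $\|b\|_q\le t$ and

$$(b_j/t)^q\ge(|x_j|/t)^p+(|y_j|/t)^q.$$

This choice is feasible and gives $J\le2t^2+28(p-1)t^2$. Hence $H(z)\le(56p-52)\|z\|^2$, and

$$\tfrac32\|z\|^2\le\tfrac12(H+\pi)(z)\le28p\|z\|^2.$$

Since $H$ is also even in $x$, exchanging $x$ and $y$ handles $1<p<2$. For $\ell_\infty$, take $p=\max\{2,\ln d\}$. The primal and dual norms then change by factors of at most $e$, and $28e^2<207$. Exchanging $x$ and $y$ handles $\ell_1$. □

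### B.2 Local-solve properties

*Proof of Lemma 2.*

**Step 1: Existence.** The function $\Phi_i$ has an affine minorant, so $\Gamma$ grows at least quadratically. The operator $\partial\Gamma+\mathcal L$ is maximal monotone. For fixed $u_0\in\operatorname{dom}\Gamma$ and any $g\in\partial\Gamma(u)$,

$$\langle g+\mathcal Lu,u-u_0\rangle\ge\Gamma(u)-\Gamma(u_0)-\langle\mathcal Lu,u_0\rangle.$$

Thus the norms of its values tend to infinity with the norm of $u$. A maximal monotone operator with this property is surjective (Bauschke & Combettes, 2017, Chapter 21). So (9), and hence (6), has a solution.

**Step 2: Exact solutions pass the tests.** At a solution of (6), $S_i^+=(\widetilde X-\Xi,\Lambda-\widetilde V)$. The Fenchel equality and (4) give

$$\begin{aligned}U(S_i^+)&=\langle\Lambda-\widetilde V,\widetilde X\rangle+\langle Y,\widetilde X-\Xi\rangle-\psi(\widetilde X,Y)\\&=\langle\Lambda,\widetilde X\rangle+\langle-Y,\Xi\rangle-\psi(\widetilde X,-Y)-\langle\widetilde V,\widetilde X\rangle\\&\le U(S_i)-\langle\widetilde V,\widetilde X\rangle.\end{aligned}$$

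Every $A\in\partial h(X)$ satisfies $\langle A,X\rangle=\|X\|^2=\|A\|_*^2$, and the same holds for $h^*$. With $\nu=\|(X,\widetilde V)\|$, it follows that

$$\langle\widetilde V,\widetilde X\rangle=\pi(D_i)+\tau\nu^2,\qquad\|E_i\|=\tau\nu,\qquad\|D_i\|\le(1+\tau)\nu.$$

Since $\frac9{20}(1.1^2+1)<1$, test (7) holds with $\delta_i=0$.

Inclusion (11) is the optimality condition of a coercive convex problem, so it has a solution. There $V\in-\partial h(X)$, which gives $\pi(D_i)=-\frac12\|D_i\|^2$. Hence (8) holds with $\delta_i=0$.

**Step 3: Finite termination.** Davis & Yin (2017) prove that (10) converges to a fixed point whenever $B$ is maximal monotone, $0<\gamma<2/L$, and $\partial G+\nabla F+B$ has a zero. At a fixed point, $-(\zeta-u)/\gamma-\nabla F(u)\in Bu$. Hence $(u^k,V^k)$ converges to a solution of (6). Both sides of (7) are continuous, so the test eventually holds if $\delta_i>0$. The same argument applies to (8). □

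### B.3 A one-stage estimate

Define $\operatorname{gap}(Z)=\Phi(X)+\Phi^*(V)-\pi(Z)$. Two applications of the Fenchel–Young inequality show that

$$C+D\in\operatorname{gph}\partial\Phi\quad\Longrightarrow\quad\pi(D)\ge-\operatorname{gap}(C).\tag{12}$$

Since $\pi(Z)=\langle P_+V,X\rangle+\langle V,P_-X\rangle$, we also have

$$|\pi(Z)|\le\operatorname{res}(Z)\,\|Z\|.\tag{13}$$

**Lemma 3.** *Consider a stage with center $C$, parameter $\tau$, length $T=20\Theta/\tau$ and total tolerance $\delta=\sum_i\delta_i$. Let $\bar D=T^{-1}\sum_tD^t$. There is $Q\ge0$ such that*

$$\frac1T\sum_t\pi(D^t)+Q\le\delta,\tag{14}$$

$$\operatorname{res}(\bar D)^2\le\frac52\tau Q,\qquad\|\bar D\|^2\le\frac{5Q}{2\tau},\qquad\operatorname{gap}(C+\bar D)\le\delta+\frac29Q.\tag{15}$$

*Proof.* Put

$$a^2=\frac1T\sum_t\|D^t\|^2,\qquad b^2=\frac1T\sum_t\|E^t\|^2,\qquad r=\operatorname{res}\Big(\frac1T\sum_t(D^t+E^t)\Big),$$

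and let $Q=\frac9{20}(\tau a^2+b^2/\tau)+5r^2/\tau$.

The messages satisfy $S^0=0$ and $S^t=\Pi\sigma(S^{t-1}-D^t-E^t)$. Since $P_\pm\Pi=\pm P_\pm$, we have $\mathcal R\Pi\sigma=\mathcal R$. Therefore $\mathcal RS^T=-\sum_t\mathcal R(D^t+E^t)$, and

$$\frac{U(S^T)}T\ge\frac{\|S^T\|^2}{4\Theta T}\ge\frac{Tr^2}{4\Theta}=\frac{5r^2}\tau.$$

The weights are symmetric, so $U(\Pi S)=U(S)$. Summing (7) over agents and rounds now gives (14).

Next, $\|\bar D\|\le a$ and $\operatorname{res}(\bar D)\le r+b$. We have $a^2\le\frac{20}9Q/\tau$, and Cauchy–Schwarz gives $(r+b)^2\le(\frac15+\frac{20}9)\tau Q$. This proves the first two bounds in (15).

Each $C+D^t$ lies in $\operatorname{gph}\partial\Phi$. Convexity of $\Phi$ and $\Phi^*$ yields

$$\operatorname{gap}(C+\bar D)\le\frac1T\sum_t\pi(C+D^t)-\pi(C+\bar D)=\frac1T\sum_t\pi(D^t)-\pi(\bar D).$$

By (13) and (14), the right side is at most $\delta-Q+(r+b)a$. Using $ra\le5r^2/\tau+\tau a^2/20$ and $ba\le\frac12(\tau a^2+b^2/\tau)$, we get

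$$\operatorname{gap}(C+\bar D)\le\delta+\tfrac1{10}(\tau a^2+b^2/\tau)\le\delta+\tfrac29Q.\qquad\square$$

### B.4 Convergence under convexity

*Proof of Theorem 1.* The number of rounds is $K=1+200\Theta(2^{m+1}-1)\le400\Theta2^m$.

Let $C^s$, $\bar D_s$, $Q_s$ and $\delta_s=\sum_i\delta_{i,s}$ refer to stage $s$, and let $C^{m+1}$ be the final center. Put

$$B_s=\tfrac52\,4^{-s}\tau_0R_\eta^2.$$

Then $\delta_s\le B_s/45$.

**Step 1: The first stage.** Choose $Z^\star=(X^\star,V^\star)\in\mathcal K$ with $\|Z^\star-Z^0\|=R$, and write $Z^\star-Z^0=(X',V')$. This pair has zero residual, so $X'=P_+X'$, $V'=P_-V'$ and $\langle V',X'\rangle=0$. For $D^t=(X^t,V^t)$, monotonicity of $\partial\Phi$ gives

$$\pi(D^t)\ge\langle V^t,X'\rangle+\langle V',X^t\rangle=\langle P_+V^t,X'\rangle+\langle V',P_-X^t\rangle.$$

The average of the right side is at least $-R\operatorname{res}(\bar D_0)$. By Lemma 3,

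$$Q_0\le\delta_0+R\sqrt{\tfrac52\tau_0Q_0}\le\delta_0+\tfrac12Q_0+\tfrac54\tau_0R^2.$$

Hence $Q_0\le2\delta_0+\frac52\tau_0R^2\le B_0$.

**Step 2: Later stages.** Suppose $Q_s\le B_s$. By (15),

$$\operatorname{gap}(C^{s+1})+\delta_{s+1}\le\tfrac29B_s+\tfrac54\delta_s\le\big(\tfrac29+\tfrac1{36}\big)B_s=B_{s+1}.\tag{16}$$

If $s<m$, then (12) and (14) give $Q_{s+1}\le B_{s+1}$. So $Q_s\le B_s$ and (16) hold for all $s\le m$. Since $\tau_s=2^s\tau_0$, (15) yields

$$\operatorname{res}(\bar D_s)\le\tfrac52\,2^{-s/2}\tau_0R_\eta,\qquad\|\bar D_s\|\le\tfrac52\,8^{-s/2}R_\eta.$$

The sums of these bounds over $s$ are at most $9\tau_0R_\eta$ and $4R_\eta$, respectively.

**Step 3: The last local solve.** Sum (8) over the agents, and apply (12) and (16). Since $2^{-m}=10\tau_0$,

$$\|D\|^2\le4B_{m+1}=\tfrac52\,4^{-m}\tau_0R_\eta^2\le25\tau_0^2R_\eta^2.$$

Now $\widehat Z=Z^0+\sum_s\bar D_s+D$ and $\operatorname{res}(Z^0)=0$. Thus

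$$\operatorname{res}(\widehat Z)\le14\tau_0R_\eta,\qquad\|\widehat Z-Z^0\|\le(4+5\tau_0)R_\eta.$$

This proves (i) and (ii).

**Step 4: Objective error.** If $V^0=0$, then $\|V^\star\|_*\le R$. The subgradient inequality at $X^\star$ gives

$$\Phi(\widehat X)-\Phi^\star\ge\langle V^\star,P_-\widehat X\rangle\ge-R\operatorname{res}(\widehat Z).$$

The subgradient inequality at $\widehat X$ and (13) give

$$\Phi(\widehat X)-\Phi^\star\le\pi(\widehat X-X^\star,\widehat V)\le\operatorname{res}(\widehat Z)\big(\|\widehat Z-Z^0\|+R\big).$$

Together with (ii), these prove (iii). □

### B.5 Convergence under the error bound

*Proof of Theorem 2.* The round count follows from $2^m<8(1+\kappa)$. Since $\mathcal R^2=\mathcal R$, every $Z^k$ has zero residual and is a valid input.

Let $r_k^2=\operatorname{dist}(Z^k,\mathcal K)^2+16^{-k}\eta^2$, so that $r_0=R_\eta$. By Theorem 1,

$$\|Z^{k+1}-\widehat Z^k\|=\operatorname{res}(\widehat Z^k)\le\frac{0.35\,r_k}{1+\kappa},\qquad\|\widehat Z^k-Z^k\|\le4.5r_k.$$

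In particular, $\|Z^{k+1}-Z^k\|\le5r_k$.

Suppose $r_j\le2^{-j}R_\eta$ for all $j\le k$. Then $\|\widehat Z^k-Z^0\|\le10R_\eta$, so Assumption 3 applies at $\widehat Z^k$. It gives

$$\operatorname{dist}(Z^{k+1},\mathcal K)\le(1+\kappa)\operatorname{res}(\widehat Z^k)\le0.35r_k.$$

Hence $r_{k+1}^2\le(0.35^2+\frac1{16})r_k^2\le r_k^2/4$, which completes the induction.

The sequence $(Z^k)$ is therefore Cauchy, and its limit $\bar Z$ lies in the closed set $\mathcal K$. Finally,

$$\|\widehat Z^k-\bar Z\|\le0.35r_k+5\sum_{j>k}r_j\le6\cdot2^{-k}R_\eta.\qquad\square$$

### B.6 Lower bounds

*Proof of Theorem 3.* We use an alternating chain, as in Arjevani & Shamir (2015), and orient it to suit the norm. Let $N\in\{K+2,K+3\}$ be even.

**Step 1: The chain.** Suppose we have $M$-orthonormal vectors $e_1,\dots,e_N$, numbers $a,b>0$, and vectors $x^\star,y$ with

$$\|x^\star\|=\|y\|_*=1,\qquad\langle Mx^\star,e_k\rangle=a,\qquad\langle y,e_k\rangle=(-1)^{k-1}b.\tag{17}$$

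Write $\xi_k=\langle Mx,e_k\rangle$. Let $f_1=f_2=0$, and let $g_1,g_2$ be the indicators of

$$A_1=\{\xi_1=a,\ \xi_2=\xi_3,\ \dots,\ \xi_{N-2}=\xi_{N-1}\},\qquad A_2=\{\xi_1=\xi_2,\ \dots,\ \xi_{N-1}=\xi_N\}.$$

The point $x^\star$ with zero multipliers is a KKT point, so $R\le1$.

Suppose the outputs $x_i\in A_i$ lie in $\operatorname{span}\{e_1,\dots,e_{N-1}\}$. Then $\langle y,x_1\rangle=ab$ and $\langle y,x_2\rangle=0$, so

$$\operatorname{res}(Z)\ge\tfrac12\|x_1-x_2\|\ge ab/2.\tag{18}$$

By induction on the exchanges, it suffices to check the following property. *If all vectors received by an agent lie in $\operatorname{span}\{e_1,\dots,e_k\}$, then its messages and output lie in $\operatorname{span}\{e_1,\dots,e_{k+1}\}$.*

**Step 2: Quadratic span methods.** Every proximal step is an $M$-projection onto $A_i$. Enlarge $\{1,\dots,k\}$ by $k+1$ if the agent's constraints pair $k$ with $k+1$, and include index $1$ for agent 1. The span of the corresponding vectors is invariant under the projection. This proves the property.

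It remains to arrange (17). Given unit vectors $x^\star$ and $y$, let $\hat x$ and $\hat y$ be the $M$-normalizations of $x^\star$ and $M^{-1}y$. Put $c=\langle M\hat x,\hat y\rangle$ and $s=\sqrt{(1-|c|)/N}$. In $\mathbb R^{N+1}$, the vectors

$$\big(s,s,\dots,s,s,\sqrt{|c|}\big),\qquad\big(s,-s,\dots,s,-s,\operatorname{sign}(c)\sqrt{|c|}\big)$$

have unit length and inner product $c$. Since $N+1\le d$, there is a linear isometry into $(\mathbb R^d,|\cdot|_M)$ that maps them to $\hat x$ and $\hat y$. The images of the first $N$ basis vectors satisfy (17), with

$$ab=\frac{|x^\star|_M\,|y|_{M^{-1}}-|\langle y,x^\star\rangle|}N.$$

If $\Delta_M\ge2$, take $x^\star$ and $y$ to be the maximizers in the definition of $\Delta_M$. The numerator is at least $\Delta_M-1\ge\Delta_M/2$.

If $\Delta_M<2$, take any unit vectors with $\langle y,x^\star\rangle=0$. By duality, $|x^\star|_M$ is at least the reciprocal of the second maximum in $\Delta_M$, and $|y|_{M^{-1}}$ is at least the reciprocal of the first. The numerator is therefore at least $1/\Delta_M\ge\Delta_M/4$.

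In both cases $ab\ge\Delta/(4N)$, and (18) proves (i).

**Step 3: Sign-equivariant methods.** Take $M=I$, the coordinate vectors $e_k$, and $1/p+1/q=1$. Set

$$x^\star=N^{-1/p}\sum_{k=1}^Ne_k,\qquad y=N^{-1/q}\sum_{k=1}^N(-1)^{k-1}e_k.$$

Then (17) holds with $ab=1/N$.

Each coordinate with index above $k+1$ is either free in $A_i$ or belongs to a constrained pair disjoint from $\{1,\dots,k\}$. Changing the sign of that coordinate or pair fixes the agent's objective and all its received vectors. By equivariance, it also fixes the agent's messages and output, which must therefore vanish in that coordinate. The property in Step 1 follows, and (18) proves (ii). □
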